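# The Price of Faithful Rounding in Fair Facility Location

Claude

*Autonomous unpublished manuscript*

## Abstract

How much must we spend on facilities so that no client is served much worse than a linear program promised? Abbasi, Bhaskara and Venkatasubramanian call a rounding with such a per-client guarantee *faithful*, and they use one to obtain a 4-approximation for fair facility location. That rounding keeps every client within $3(1+\delta)$ times its fractional connection cost by multiplying the opening cost by $1+1/\delta$.

In this paper we show that the true price is logarithmic. A factor of $1+\ln(1+1/\delta)$ suffices, and $\ln(1/\delta)-O(\ln\ln(1/\delta))$ is necessary. Unless P = NP, the lower bound also holds for efficient algorithms that protect only group averages. As consequences, we obtain a 3.326-approximation for fair facility location and a 9.004-approximation for its version with squared distances. We also show that the natural targets, 3 and 9, cannot be approached: both problems are NP-hard to approximate within strictly larger constants.

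## 1 Introduction

A county that chooses polling locations must weigh the cost of running them against the distance its voters travel. If it minimizes total distance, a small community may end up far from every location. Abbasi, Bhaskara and Venkatasubramanian [1] proposed *fair facility location* to prevent this. The opening cost is divided equally among all clients, and the goal is to minimize the largest average cost of a group.

Their algorithm rests on a simple principle. If a rounding preserves the fractional connection cost of every client up to some factor, then it preserves the cost of every group up to the same factor. They call such a rounding faithful. They observe that the filtering method of Shmoys, Tardos and Aardal [18] is faithful with factor 4, and they ask whether the resulting approximation ratio can be improved.

One would expect the right answer to be 3. This is the optimal ratio when every group is a single client [13]. It is also attainable for arbitrary groups when all opening costs are equal, by an argument of Harris et al. [12] (see Remark 12). But filtering becomes very expensive near 3. Suppose a client has 1% of its fractional assignment at its doorstep and the rest at distance 1. To guarantee a distance below 3, filtering must discard everything except the 1%, and it then pays a hundred times the fractional opening cost.

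This leads to the question we study. *How fast must the opening cost grow as the distance factor approaches 3, and would it grow more slowly if we protected only groups rather than every client?*

### 1.1 Our contributions

We allow the connection cost to be any fixed integer power $p\ge1$ of the distance, and we write $T=3^p$. The problem of [1] is the case $p=1$, and $p=2$ is the analog of $k$-means.

Our first contribution is a deterministic faithful rounding with connection factor $T(1+\delta)$ and opening factor $1+\ln(1+1/\delta)$ (Theorem 7). For $p=1$ it compares with filtering as follows.

| Distance factor for every client | 4 | 3.3 | 3.03 | 3.003 |
|---|---|---|---|---|
| Opening factor, filtering [18] | 4 | 11 | 101 | 1001 |
| Opening factor, Theorem 7 | 2.39 | 3.40 | 5.62 | 7.91 |

Balancing the two factors improves the approximation ratio from 4 to 3.326. For squared distances it gives 9.004, where filtering gives 10.

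Our second contribution is that this opening factor is optimal up to an additive $O(\ln\ln(1/\delta))$. For faithful roundings the lower bound is unconditional (Theorem 6). Assuming P ≠ NP, it extends to all polynomial-time algorithms for the group objective, whether or not they use a linear program (Theorem 13). So protecting every client costs essentially no more than protecting groups.

Finally, we show that fair facility location is NP-hard to approximate within a constant strictly larger than $T$ (Theorem 14). If P ≠ NP, the infimum $\rho_p$ of achievable ratios satisfies
$$T+T^{-C}e^{-T}\;\le\;\rho_p\;\le\;T+T\,e^{1-T}$$
for an absolute constant $C$. We do not determine $\rho_p$ exactly. For $p=1$ we get $3<\rho_1\le3.326$, and our margin above 3 is very small.

### 1.2 Related Work

Filtering is due to Lin and Vitter [14]. To our knowledge, its form in [18] gives the best previous faithful rounding for arbitrary opening costs, and 4 is the best previous ratio for fair facility location with arbitrarily many groups. Gupta, Moondra and Singh [10] obtain the same ratio for Minkowski norms of the group costs.

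For ordinary facility location the optimal ratio, about 1.463, has now been reached (see [11]). The roundings of Chudak and Shmoys [5] and Byrka and Aardal [3] combine sampling with a facility opened in every cluster. Byrka, Ghodsi and Srinivasan [4] show that this approach is faithful in expectation, but that does not control the worst of many groups.

The closest results on per-client guarantees both achieve distance factor exactly 3 at constant cost. Harris et al. [12] turn a lottery over sets of $k$ facilities into one set of $3k$ facilities that serves each client within three times its expected distance. Dabas, Khuller and Maiti [6] allow arbitrary opening costs and give each client a prescribed radius. They exceed the radii by a factor of 3 and the optimal cost by a factor of 1.725. Our lower bounds show that no constant suffices when arbitrary opening costs are combined with averaging.

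For fair $k$-median with $m$ groups, the approximability is $\Theta(\log m/\log\log m)$ [2, 15]. The factor $3^p$ is the threshold for fair clustering algorithms parameterized by $k$ [9].

We use several existing ideas. Sampling and then repairing is standard for covering problems [19]. Integrating a client's distance quantiles goes back to [18], and ordering clients by a sum of two radii appears in [3, 12]. The new step in our rounding is that each client chooses its own pair of quantiles, one for sampling and one for repair. Our set cover lemma adapts the reductions of Feige [8] and Moshkovitz [16], with constant parameters as in Trevisan [20].

## 2 Fair Facility Location

We are given a set $X$ of clients, partitioned into groups $X_1,\dots,X_m$, and a set $\mathcal L$ of locations. They lie in a metric space with distance $d$, and several of them may occupy the same point. Location $v$ has opening cost $f_v\ge0$. In [1] the opening costs are divided by $|X|$; we absorb this factor into $f$. We write $f(S)=\sum_{v\in S}f_v$, and similarly for other vectors, and $B(u,r)=\{v\in\mathcal L: d(u,v)\le r\}$.

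**Definition 1 (Fair facility location [1]).** For a nonempty $S\subseteq\mathcal L$, let
$$\mathrm{conn}(S)=\max_i\frac1{|X_i|}\sum_{u\in X_i}d(u,S)^p .$$
The goal is to minimize $\mathrm{conn}(S)+f(S)$.

**Definition 2 (Bi-criteria approximation).** A $(\gamma,\alpha)$-approximation is given numbers $\Phi,\lambda$ such that some solution has $f\le\Phi$ and $\mathrm{conn}\le\lambda$. It returns $S$ with $f(S)\le\gamma\Phi$ and $\mathrm{conn}(S)\le\alpha\lambda$.

### 2.1 Relaxation and faithful rounding

A *fractional solution* is a pair $(z,y)$ with $\sum_v z_{uv}=1$ for every client $u$ and $0\le z_{uv}\le y_v\le1$ for all $u,v$. Its opening cost, and the connection cost of client $u$, are
$$F=\sum_v f_vy_v,\qquad R_u=\sum_v d(u,v)^p z_{uv}.$$
The linear program of [1] minimizes $\lambda+F$ over fractional solutions, subject to $\sum_{u\in X_i}R_u\le\lambda|X_i|$ for every $i$.

**Definition 3 (Faithful rounding, after [1]).** A set $S$ is $(\gamma,\alpha)$-faithful to $(z,y)$ if $f(S)\le\gamma F$ and $d(u,S)^p\le\alpha R_u$ for every client $u$. A rounding is $(\gamma,\alpha)$-faithful if it always returns such a set.

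**Observation 4.** *A polynomial-time $(\gamma,\alpha)$-faithful rounding yields a $(\gamma,\alpha)$-approximation, and a $\max\{\gamma,\alpha\}$-approximation for fair facility location.*

*Proof.* Averaging the per-client bound over each group gives $\mathrm{conn}(S)\le\alpha\lambda$. For the first claim, round a feasible point of the linear program with the given $\lambda$ and with $F\le\Phi$. For the second, round an optimal point. ∎

## 3 Approximation algorithms via faithful rounding

We first show how well a faithful rounding could possibly do, and then give one that nearly matches this limit.

### 3.1 A limit on faithful rounding

Let $H$ be a set system in which every element $j$ lies in $\deg(j)\ge1$ sets. Let $|H|=\sum_j\deg(j)$, and let $\tau(H)$ be the size of a smallest cover.

**Description of the instance.** Given $H$, an integer $k$ and a weight $w\ge0$, we build a *town* of weight $w$. Its points are the elements and the sets of $H$. Distances are those of the bipartite incidence graph, truncated at 3. Each set has a *shared* location of cost $w/k$. Each element $j$ has a *private* location of cost $w\deg(j)/k$, so all private locations together cost $w|H|/k$. A town is *served* if each of its elements has an open location at distance less than 3.

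**Lemma 5.** *The open locations of a served town of weight $w$ cost at least $w\,\tau(H)/k$.*

*Proof.* Replace each open private location, say at $j$, by the $\deg(j)$ sets that contain $j$. The cost does not increase. A location at distance less than 3 from an element is either a set containing it, its own private location, or the private location of an element that shares a set with it. In each case the element is now in an open set, so the open sets form a cover. ∎

**Theorem 6.** *There is an absolute constant $C$ such that, for every $\gamma\ge2$, some fractional solution has no $\big(\gamma,\;T(1+\gamma^{-C}e^{-\gamma})\big)$-faithful set.*

*Proof.* Let $g=\lceil\gamma\rceil+1$, $k=g^2+g+1$ and $n=\lceil k^2e^{g+2}\rceil$. Take $k^2$ sets and $n$ elements, and let each element independently join $k$ distinct sets chosen uniformly at random. An element avoids a fixed family of $gk$ sets with probability at least
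$$\Big(1-\frac{gk}{k^2-k}\Big)^k=\Big(1+\frac1g\Big)^{-k}\ge e^{-k/g}\ge e^{-g-2}.$$
So the family is a cover with probability at most $e^{-k^2}$. There are at most $2^{k^2}$ families, so some outcome $H$ has $\tau(H)>gk$. Note that $|H|/k=n$.

Build a town of weight 1 with one client at each element, and let $K=gn$. Set $y=1/k$ on shared locations and $y=1/K$ on private ones. Each client assigns $1/K$ to its private location and splits the rest equally among its $k$ sets. Then $F=1+1/g$ and $R_u=1-1/K$.

Since $T(1+1/K)R_u<T$, a set that is faithful with connection factor $T(1+1/K)$ must serve the town. By Lemma 5 it costs more than $g$, whereas $\gamma F\le(g-1)(1+1/g)<g$. Finally, $K\le\gamma^Ce^\gamma$ for a suitable constant $C$. ∎

### 3.2 Rounding with two radii

**Theorem 7.** *For every rational $\gamma>1$, there is a deterministic polynomial-time rounding that is*
$$\Big(\gamma,\ \frac{T}{1-e^{1-\gamma}}\Big)\text{-faithful}.$$

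Filtering gives the same expression with $1/\gamma$ in place of $e^{1-\gamma}$. It uses a single ball around each client, both to separate clusters and to supply a facility. We use an inner ball for the first purpose and an outer ball for the second. A random sample usually hits the outer ball, so the inner ball is needed only for an occasional repair.

Fix $(z,y)$. Let $c=\gamma-1$, $b=e^{-c}$ and $q_v=\min\{1,cy_v\}$. If each location $v$ is sampled independently with probability $q_v$, then a set $A$ is missed with probability
$$\mathrm{miss}(A)=\prod_{v\in A}(1-q_v)\le b^{\,y(A)}.\tag{1}$$

**Definition 8 (Admissible radii).** Two radii $a\le o$, both in $\{d(u,v):v\in\mathcal L\}$, are admissible for client $u$ if
$$\mathrm{miss}(B(u,o))\le y(B(u,a)).$$

This says that the fractional opening in the inner ball can pay for the expected cost of a repair.

**Lemma 9.** *Every client $u$ has admissible radii with $(2a+o)^p\le T R_u/(1-b)$.*

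*Proof.* For $s\in(0,1]$, let $r(s)$ be the smallest radius with $\sum_{v\in B(u,r(s))}z_{uv}\ge s$. Then $r$ is nondecreasing, $y(B(u,r(s)))\ge s$, and $\int_0^1r(s)^p\,ds=R_u$.

For $0\le x\le(1-b)/3$, put
$$a(x)=r(b+2x),\qquad o(x)=r(1-x).$$
We have $a(x)\le o(x)$ because $b+2x\le1-x$. By (1) and the weighted AM–GM inequality,
$$\mathrm{miss}(B(u,o(x)))\le b^{1-x}\le(1-x)b+x\le b+2x\le y(B(u,a(x))).$$
So all these pairs are admissible.

As $x$ varies, $b+2x$ sweeps $[b,(2+b)/3]$ at speed 2, and $1-x$ sweeps $[(2+b)/3,1]$ at speed 1. Therefore
$$\int_0^{(1-b)/3}\big(2a(x)^p+o(x)^p\big)\,dx=\int_b^1r(s)^p\,ds\le R_u .$$
Hence some $x$ has $2a(x)^p+o(x)^p\le3R_u/(1-b)$. The lemma follows from the convexity bound $(2a+o)^p\le3^{p-1}(2a^p+o^p)$. ∎

**Algorithm 1: Two-Radius-Rounding$(z,y)$**

1. For each client $u$, find admissible radii $a_u\le o_u$ that minimize $2a_u+o_u$. Let $I_u=B(u,a_u)$ and $O_u=B(u,o_u)$, and let $v_u$ be a cheapest location in $I_u$.
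2. Start with $P=\emptyset$ and scan the clients in nondecreasing order of $a_u+o_u$. Add $u$ to $P$ if $I_u$ is disjoint from the inner balls of all clients already in $P$.
3. Form $S_0$ by including each location $v$ independently with probability $q_v$.
4. Return $S=S_0\cup\{v_u: u\in P,\ S_0\cap O_u=\emptyset\}$.

*Proof of Theorem 7.* We first bound the distances, for every outcome of $S_0$. Let $u'$ be any client. By step 2 there is $u\in P$, possibly $u'$ itself, with $I_u\cap I_{u'}\ne\emptyset$ and $a_u+o_u\le a_{u'}+o_{u'}$. Since $v_u\in I_u\subseteq O_u$, the set $S$ meets $O_u$. Thus
$$d(u',S)\le a_{u'}+a_u+o_u\le2a_{u'}+o_{u'},\tag{2}$$
and Lemma 9 gives $d(u',S)^p\le TR_{u'}/(1-b)$.

The opening cost is at most
$$\Psi=f(S_0)+\sum_{u\in P}f_{v_u}\cdot\mathbf 1[S_0\cap O_u=\emptyset].$$
The first term has expectation at most $cF$. By admissibility and the choice of $v_u$, the summand for $u$ has expectation
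$$f_{v_u}\,\mathrm{miss}(O_u)\le f_{v_u}\,y(I_u)\le\sum_{v\in I_u}f_vy_v .$$
The balls $I_u$ with $u\in P$ are disjoint, so $\mathbb E[\Psi]\le cF+F=\gamma F$.

It remains to remove the randomness. Once some locations have been placed in or out of $S_0$, the conditional expectation of $\Psi$ is an explicit sum of products of rational numbers. We decide the locations one at a time, never letting this expectation increase, and end with $\Psi\le\gamma F$. Step 1 tests at most $|\mathcal L|^2$ pairs per client, so the whole algorithm runs in polynomial time. ∎

**Corollary 10.** *Fair facility location has a deterministic polynomial-time approximation with ratio 3.326 for $p=1$, ratio 9.004 for $p=2$, and ratio at most $T+Te^{1-T}$ for every $p$.*

*Proof.* By Observation 4 and Theorem 7, any rational $\gamma>1$ with $\gamma-\gamma e^{1-\gamma}\ge T$ is achievable. The left side exceeds 3.001 at $\gamma=3.326$ and exceeds 9.0009 at $\gamma=9.004$. Since $xe^{1-x}$ is strictly decreasing for $x\ge1$, the condition holds strictly at $\gamma=T+Te^{1-T}$, and hence at a slightly smaller rational number. ∎

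**Remark 11 (Other objectives).** The rounding never looks at the groups. The same ratios therefore hold for overlapping or weighted groups. They also hold, relative to the convex relaxation, when $\mathrm{conn}$ is replaced by any monotone norm of the clients' connection costs. This includes the objectives of [10].

**Remark 12 (Equal opening costs).** Theorem 6 needs unequal costs, as the following version of the argument of [12] shows. Let $p=1$, and take $a_u=r(1/3)$ and $o_u=d(u,\mathcal L)$. Run step 2 and open the location nearest to each $u\in P$. This opens at most $3y(\mathcal L)$ locations. Inequality (2) still holds, and $R_u\ge o_u/3+2a_u/3$. With equal costs, the result is $(3,3)$-faithful.

## 4 Hardness of approximation

Theorem 6 leaves open the possibility that an algorithm does better by neglecting a few clients in each group, or by using a stronger relaxation. We now rule this out. In both theorems below, $C$ is an absolute constant. The hard instances have polynomially many disjoint groups, each of constant size.

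**Theorem 13.** *Unless P = NP, there is no polynomial-time $\big(\gamma,\;T(1+\gamma^{-C}e^{-\gamma})\big)$-approximation for any constant $\gamma\ge2$.*

**Theorem 14.** *It is NP-hard to approximate fair facility location within a factor of $T+T^{-C}e^{-T}$.*

The plan is to make the fractional solution of Theorem 6 integral. Instead of opening the private locations of one town to a small extent, we open them fully in a small fraction of many towns. The groups are arranged so that each has a member in one of these towns, but the right towns are hard to find.

We use two known results. A *projection game* consists of a bipartite graph on $U\cup V$, alphabets $\Sigma$ and $\Gamma$, and an onto map $\pi_a:\Sigma\to\Gamma$ for each edge $a$. A labeling of $U$ by $\Sigma$ and of $V$ by $\Gamma$ satisfies $a=(u,v)$ if $\pi_a$ sends the label of $u$ to the label of $v$.

**Theorem 15 ([17], applied to 3SAT-5 as in [8]).** *There is $\kappa>0$ such that, for every fixed $t\ge1$, 3SAT reduces in polynomial time to projection games with degree $3^t$ on $U$, degree $5^t$ on $V$, $|\Sigma|=7^t$ and $|\Gamma|=2^t$. If the formula is satisfiable, some labeling satisfies every edge. Otherwise no labeling satisfies more than a $2^{-\kappa t}$ fraction of the edges.*

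**Theorem 16 (The gap established in [7]).** *For every fixed $K\ge3$ and $\epsilon>0$, 3SAT reduces in polynomial time to vertex-weighted hypergraphs of total weight 1 whose edges have at most $K$ vertices. If the formula is satisfiable, some vertex cover has weight at most $1/(K-1)+\epsilon$. Otherwise every vertex cover has weight at least $1-\epsilon$.*

### 4.1 Sparse set cover

The cost of the private locations is proportional to $|H|/k$. We therefore need hard set cover instances in which this ratio is small.

**Lemma 17.** *There is an absolute constant $C_0$ such that, for every fixed integer $g\ge2$, 3SAT reduces in polynomial time to pairs $(H,k)$ with $|H|\le g^{C_0}e^gk$. If the formula is satisfiable then $\tau(H)\le k$. Otherwise $\tau(H)>gk$.*

*Proof.* Let $h=g+2$, $s=(g+1)h$ and $\eta=1/((g+1)h^2s^2)$. Take the game of Theorem 15 with the least $t$ such that $2^{-\kappa t}<\eta$ and $5^t\ge h$. Then $t=O(\log g)$. Let $k=|U|$, and note that $|V|\le k$.

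*A partition system.* We need a set $\Omega$ and a map $\varphi_\sigma:\Omega\to[h]$ for each $\sigma\in\Gamma$. Say that the pair $(\sigma,i)$ covers $\omega$ if $\varphi_\sigma(\omega)=i$. We require:

> (∗) Any family of at most $s$ pairs that covers $\Omega$ contains two pairs $(\sigma,i)$ and $(\sigma,i')$ with $i\ne i'$.

Choose all values $\varphi_\sigma(\omega)$ independently and uniformly. A fixed family of at most $s$ pairs with distinct first coordinates misses a given $\omega$ with probability at least
$$(1-1/h)^{s}=\Big(1+\frac1{h-1}\Big)^{-h(h-1)}\ge e^{-h}.$$
There are at most $(h|\Gamma|+1)^s$ such families. By a union bound, (∗) holds with positive probability when
$$|\Omega|=\big\lceil e^h\big(1+s\ln(h|\Gamma|+1)\big)\big\rceil=g^{O(1)}e^g.$$
This is a constant, so we can find suitable maps by exhaustive search.

*The set system.* Let $\mathbb F$ be the field with $5^t$ elements, and fix distinct $\xi_1,\dots,\xi_h\in\mathbb F$. Number the edges at each $v\in V$ by $\mathbb F$. A *test* is a triple $\theta=(v,x,x')\in V\times\mathbb F^2$. Its $i$th edge $a_i$ is the edge at $v$ numbered $x+x'\xi_i$, and $u_i$ denotes the other endpoint of $a_i$. For a uniformly random test, each $u_i$ is uniform on $U$. Given $v$, the edges $a_1,\dots,a_h$ are uniform and pairwise independent.

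The elements of $H$ are the pairs $(\theta,\omega)$ with $\omega\in\Omega$. There is one set for each $(u,\ell)\in U\times\Sigma$. It contains $(\theta,\omega)$ if, for some $i$, we have $u_i=u$ and the pair $(\pi_{a_i}(\ell),i)$ covers $\omega$. Each element lies in at most $h|\Sigma|$ sets, and in at least one because the projections are onto. Hence
$$|H|\le|V|\cdot25^t\cdot|\Omega|\cdot h\cdot7^t\le g^{O(1)}e^gk .$$

*Satisfiable case.* Take the $k$ sets given by a labeling that satisfies every edge. Consider an element $(\theta,\omega)$. Let $\sigma$ be the label of the vertex $v$ of $\theta$, and let $i=\varphi_\sigma(\omega)$. The set chosen for $u_i$ contains this element.

*Unsatisfiable case.* Suppose that some cover has at most $gk$ sets. Let $\Lambda_u$ be the list of labels $\ell$ for which it uses the set $(u,\ell)$. For a random test, $\sum_i|\Lambda_{u_i}|$ has mean at most $gh$. By Markov's inequality, it is at most $s$ with probability at least $1/(g+1)$.

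For such a test, the pairs $(\pi_{a_i}(\ell),i)$ with $i\in[h]$ and $\ell\in\Lambda_{u_i}$ cover $\Omega$. By (∗), there are $i\ne i'$ such that $\pi_{a_i}(\Lambda_{u_i})$ meets $\pi_{a_{i'}}(\Lambda_{u_{i'}})$. Fix the most frequent pair of indices. Pairwise independence then gives the following statement. For a random $v$ and two independent random edges at $v$, with probability at least $1/((g+1)h^2)$, the lists at their other endpoints each have size at most $s$ and have intersecting projections.

Now label each $u$ by a random member of $\Lambda_u$. Independently, let each $v$ choose a random incident edge and a random member of the list at its other endpoint, and take the projection of that member as its label. Where a list is empty, use an arbitrary label. The expected fraction of satisfied edges is at least $1/((g+1)h^2s^2)=\eta>2^{-\kappa t}$, a contradiction. ∎

### 4.2 From clients to groups

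**Lemma 18.** *For every fixed integer $g\ge2$, there are an integer $K$ with $3\le K\le g^{O(1)}e^g$ and a polynomial-time reduction from 3SAT to fair facility location, with all distances at most 3, such that:*

1. *if the formula is satisfiable, some $S$ has $f(S)\le1+1/g$ and $\mathrm{conn}(S)\le1-1/K$;*
2. *otherwise, every $S$ with $\mathrm{conn}(S)<T$ has $f(S)\ge g-1$.*

*Proof.* Let $L=\lceil g^{C_0}e^g\rceil$ and $K=3gL$. From the same formula, construct $(H,k)$ by Lemma 17 and a hypergraph $G$ by Theorem 16 with $\epsilon=1/K$.

For each vertex of $G$, build a town from $(H,k)$ whose weight is the weight of that vertex. Points in different towns are at distance 3. For each edge of $G$, and each way of choosing one element in each of its towns, create a group with one new client at each chosen element. Since $K$ is constant, there are polynomially many groups.

Suppose the formula is satisfiable. In every town, open a cover with at most $k$ sets. This costs at most 1 in total and puts every client within distance 1. The hypergraph has a vertex cover of weight at most $1/(K-1)+1/K\le3/K$. Open all private locations in the towns of this cover, at cost at most $3L/K=1/g$. Each group has at most $K$ clients, and one of them is now at distance 0. So $\mathrm{conn}(S)\le1-1/K$.

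Suppose the formula is unsatisfiable and $\mathrm{conn}(S)<T$. We claim that the served towns form a vertex cover of $G$. If some edge had no served town, we could choose in each of its towns an element at distance 3 from $S$, and the corresponding group would have average cost $T$. So the served towns have total weight at least $1-1/K$. By Lemma 5, $f(S)\ge g(1-1/K)\ge g-1$. ∎

*Proof of Theorem 13.* Apply Lemma 18 with $g=\lceil\gamma\rceil+2$. Then $K\le\gamma^Ce^\gamma$ for a suitable $C$. Run the supposed algorithm, for at most its polynomial time bound, with $\Phi=1+1/g$ and $\lambda=1-1/K$. If the formula is satisfiable, it returns $S$ with
$$f(S)\le(g-2)(1+1/g)<g-1,\qquad \mathrm{conn}(S)\le T(1+1/K)(1-1/K)<T.$$
If the formula is unsatisfiable, no such $S$ exists. This decides 3SAT. ∎

### 4.3 The combined objective

Lemma 18 alone does not make the sum $\mathrm{conn}(S)+f(S)$ hard to approximate beyond $T$, since a solution could pay a large opening cost in return for a small connection cost. We add a second part to the instance to remove this option.

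*Proof of Theorem 14.* Let $g=T+4$, and let $K$ be as in Lemma 18. Put
$$\mu=1-\frac1{pK},\qquad\lambda=\mu^p,\qquad\Delta=1-\lambda .$$
Then $\lambda\ge1-1/K$ by Bernoulli's inequality, and $\Delta\ge1/(pK)$. We build two parts from the same formula and place them at distance 3 from each other.

- Part I is the instance of Lemma 18, with all opening costs multiplied by $T\Delta/(g-1)$.
- Part II uses the pair $(H',k')$ given by Lemma 17 with parameter $g'=\lceil Tg/\Delta\rceil$. Its distances are those of a town on $H'$, multiplied by $\mu$. Each element holds one client, who forms a group alone. Each set is a location of cost $\Delta/(gk')$, and there are no private locations.

Suppose the formula is satisfiable. Use the solution of Lemma 18 in Part I and a cover with at most $k'$ sets in Part II. Every group has average cost at most $\lambda$. Our choice of $g$ gives $T(g+1)\le(g-1)(g-2)$, so the objective is at most
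$$\lambda+\frac{T\Delta}{g-1}\cdot\frac{g+1}{g}+\frac\Delta g\;\le\;1-\Delta+\Delta\Big(1-\frac2g\Big)+\frac\Delta g\;=\;1-\frac\Delta g .$$

Suppose the formula is unsatisfiable. Then every solution $S$ has objective at least $T$, by the following three cases.

- If $\mathrm{conn}(S)\ge T$, there is nothing to prove.
- If $T\lambda\le\mathrm{conn}(S)<T$, then Lemma 18 shows that $S$ spends at least $T\Delta$ in Part I. (The locations of Part II are at distance 3 and do not help there.) The objective is at least $T\lambda+T\Delta=T$.
- If $\mathrm{conn}(S)<T\lambda=(3\mu)^p$, then every client of Part II is at distance less than $3\mu$ from $S$. The open sets therefore cover $H'$, and they cost at least $g'\Delta/g\ge T$.

The ratio between the two cases exceeds $T(1+\Delta/g)\ge T+T/(pKg)$. Since $g=T+4$ and $p\le T$, we have $pKg\le T^{O(1)}e^T$, and the theorem follows. ∎

**Corollary 19.** *Assume P ≠ NP. Let $\gamma^*(\delta)$ be the infimum of all $\gamma$ for which a polynomial-time $(\gamma,T(1+\delta))$-approximation exists. For all sufficiently small $\delta>0$,*
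$$\ln\frac1\delta-C\ln\ln\frac1\delta\;\le\;\gamma^*(\delta)\;\le\;1+\ln\Big(1+\frac1\delta\Big).$$

*Proof.* The upper bound follows from Theorem 7 and Observation 4. If $\gamma$ is the left side, then $2\le\gamma\le\ln(1/\delta)$, and so $\gamma^{-C}e^{-\gamma}\ge\delta$. Theorem 13 now gives the lower bound. ∎

## 5 Conclusion

We determined the price of faithful rounding up to an additive doubly logarithmic term, and showed that efficient algorithms must pay it even when they only have to protect group averages. This lowers the approximation ratio of fair facility location from 4 to 3.326 and places its threshold strictly above 3. For squared distances the threshold lies in $(9,\,9.004]$. The exact thresholds remain open, as does the question of whether the $\ln\ln(1/\delta)$ term in Corollary 19 is needed.
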